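# Multiindex Transportation Problems with 2-Embedded Core

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study multiindex transportation problems with two-sided constraints on a fixed family of subsums, where each index either has a fixed number of values (at least two) or is unrestricted. For unrestricted indices, Afraimovich showed that an arc-by-arc reduction to min-cost flow exists exactly for 2-embedded families. We classify the integer problems for every family and every choice of fixed sizes. A condition on a subfamily, the core, divides them into three types. The first is solved by polynomially many min-cost flow computations of linear size, the second is polynomially equivalent to minimum-weight exact bipartite matching, and the third is strongly NP-hard. Without complexity assumptions, the first type is the only one whose integer hulls have linear formulations of size polynomial in the number of variables and the largest bound. We also determine, for each individual format, when the constraint matrix is totally unimodular.

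## 1. INTRODUCTION

Many models of production planning and resource distribution ask for a cheapest nonnegative array whose subsums lie between given bounds [1, 2]. The indices of such an array often play different roles. Some enumerate suppliers or consumers and take many values. Others enumerate shifts or kinds of product and take only a few. We call an index *long* if its size is part of the input and *short* if its size is fixed.

The complexity of the integer problem depends on this distinction. Three-index problems with prescribed line sums are NP-hard with two long indices and a third index of size three [3]. With one long index, problems with arbitrary prescribed subsums are polynomially solvable by $n$-fold integer programming [4; 5, Corollary 6.3]. That method has since been accelerated and extended to tree-fold programs [6–8]. With all indices long and no costs, consistency of prescribed subsums is polynomial for acyclic families and NP-complete otherwise [9]. The formats in which all systems of subsum *equations* with an integer solution have integral polytopes are classified in [10]. This property is weaker than total unimodularity, which is the one needed for two-sided constraints.

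Flow methods give another source of tractable cases. Afraimovich and Prilutskii [1] reduced the problem to min-cost flow when the family of summation sets is *2-embedded*, that is, a union of two chains. The three-index case was examined in [11]. Afraimovich [2, Theorem 4] then proved that 2-embeddedness is necessary for any number of indices. His theorem has two restrictions: all indices are long, and the reduction must copy bounds and costs to the arcs of a single network. Related work treats decomposable structure [12] and tree-like networks [13]. The conclusion of [2] calls for concepts of reduction under which flow algorithms apply more widely.

In this work we remove both restrictions for the integer problem. To every family and every set of long indices we attach a subfamily, its *core*. Our main result, Theorem 3, distinguishes three cases.

- If the core stays 2-embedded after any one member of the family is added to it, the problem reduces to polynomially many min-cost flow problems.
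- If the core is 2-embedded but some such addition destroys this, the problem is polynomially equivalent to minimum-weight exact bipartite matching.
- If the core is not 2-embedded, the problem is strongly NP-hard.

The classification is the same for all fixed sizes of the short indices, starting from two. The first case contains both the 2-embedded problems and the problems with one long index, together with problems of neither kind. Extension complexity separates it from the other two cases unconditionally. In addition, Theorem 1 sharpens the unimodularity criterion of [2] to each individual format, where exactly one family of exceptions appears.

Section 2 fixes the notation, and Section 3 describes the concepts of reduction. Section 4 contains the results and their proofs.

## 2. MULTIINDEX TRANSPORTATION PROBLEMS

Let $N(s)=\{1,\dots,s\}$. Index $l\in N(s)$ takes values in $J_l=\{0,\dots,n_l-1\}$, where $n_l\ge2$. The tuple $(n_1,\dots,n_s)$ is the *format*. The elements of $E=J_1\times\dots\times J_s$ are *cells*, and $n=|E|$. For an array $x\in\mathbb R^E$ and $\rho\subseteq E$, put $x(\rho)=\sum_{e\in\rho}x_e$.

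For $g\subseteq N(s)$, a *$g$-row* is the set of all cells with prescribed values of the indices in $g$. The $g$-rows partition $E$. If $g\subseteq g'$, every $g$-row is a union of $g'$-rows.

As in [2], let $M\subseteq2^{N(s)}$ be the family of sets of indices over which one sums. We assume $M\neq\varnothing$ and work with the complements,
$$H=\{N(s)\setminus f\mid f\in M\}.$$
A *row of $H$* is a $g$-row with $g\in H$. A problem $w\in W(M)$ has the form
$$a_\rho\le x(\rho)\le b_\rho\quad\text{for all rows }\rho\text{ of }H,\tag{1}$$
$$x_e\ge0,\quad e\in E,\tag{2}$$
$$c\cdot x\to\min.\tag{3}$$
All data are integers written in binary, and $0\le a_\rho\le b_\rho$. Let $b_{\max}$ be the maximum of 1 and all $b_\rho$, and let $\Lambda=\log_2(n+b_{\max}+\|c\|_\infty)$. Every feasible array lies in $[0,b_{\max}]^E$.

We write $Matr(w)$ for the matrix of (1) and $w_Z$ for the problem with the additional condition $x\in\mathbb Z^E$. The convex hull of the feasible integer arrays is denoted by $P_Z(w)$.

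A *size profile* $\sigma$ consists of a set $U\subseteq N(s)$ of long indices and a fixed size $n_l\ge2$ for each short index $l\in B=N(s)\setminus U$. The class $W(M,\sigma)$ consists of the problems in $W(M)$ with these fixed sizes, and $W_Z(M,\sigma)$ is its integer version. Thus $U=N(s)$ gives the class studied in [2], while $U=\varnothing$ gives a single format. Throughout, $M$ and $\sigma$ are fixed. Implied constants and the degrees of unspecified polynomials may depend on them.

A family is *2-embedded* if it is a union of two chains under inclusion, either of which may be empty. We call three pairwise incomparable sets a *triple*. By Dilworth's theorem (see also [2, Theorem 3]), a family is 2-embedded if and only if it contains no triple. Clearly, $M$ is 2-embedded if and only if $H$ is.

## 3. REDUCTIONS

Let $W_{Graph}$ be the class of min-cost circulation problems with integer arc bounds and costs. We call the $t_1|t_2\text{-}equal|t_3\text{-}edge$ reductions of [2, Definition 2] *edge reductions*, and place no limit on their running time. Such a reduction builds one network, feasible exactly when $w$ is, and copies the bounds and costs of $w$ to its arcs. Every optimal flow yields an optimal array when read off on designated arcs. In particular, every feasible problem in an edge reducible class has an integer optimal solution.

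We use two further concepts. The first allows repeated use of a flow algorithm.

**Definition 1.** The class $W_Z(M,\sigma)$ is *iteratively reducible* to $W_{Graph}$ if its problems can be solved in $O(n^2\Lambda^2)$ rounds of the following kind. A round performs $O(n)$ arithmetic operations and solves problems from $W_{Graph}$ with $O(n)$ arcs in total. All numbers have $O(\Lambda)$ bits.

The second places no limit on computation. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$.

**Definition 2.** The class $W_Z(M,\sigma)$ is *linearly representable* if $\operatorname{xc}(P_Z(w))$ is bounded on it by a polynomial in $n$ and $b_{\max}$.

If the flow polytope of a network with $k$ arcs maps affinely onto $P_Z(w)$, then $\operatorname{xc}(P_Z(w))\le2k$. A lower bound on extension complexity therefore applies to all such networks, whatever their capacities and however they are found.

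The *minimum-weight exact bipartite matching* problem, abbreviated WEM, is the following. Given a bipartite graph with integer edge weights written in binary, a set of red edges, and a number $k$, find a lightest perfect matching with exactly $k$ red edges, or report that none exists. The unweighted problem goes back to [14] and has a randomized polynomial algorithm [15]. A deterministic one is announced in [16], but we do not use it. We know of no polynomial algorithm for WEM.

We need two known lower bounds.

**(E1)** [17, Theorem 1.1]. Take the complete bipartite graph with $t$ vertices on each side, with one red and one blue copy of every edge. For a suitable $k$, the convex hull of its perfect matchings with exactly $k$ red edges has extension complexity $2^{\Omega(t)}$.

**(E2)** [18]. The correlation polytope $\operatorname{conv}\{\xi\xi^{\mathsf T}\mid\xi\in\{0,1\}^t\}$ has extension complexity $2^{\Omega(t)}$.

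Passing to a face or an affine image does not increase extension complexity. Standard facts on flows and total unimodularity, including the theorems of Hoffman–Kruskal and Ghouila-Houri, can be found in [19].

## 4. REDUCIBILITY CONDITIONS FOR MULTIINDEX PROBLEMS

We first recall the network behind the sufficient condition of [1].

**Lemma 1.** *Let $G$ be a nonempty 2-embedded family, and let $\tau\subseteq E$ be a union of $g$-rows for each $g\in G$. There is a loopless network with one arc for each cell of $\tau$ and one for each row of $G$ in $\tau$, whose circulations are exactly the vectors formed by an array on $\tau$ and its row sums. The incidence matrix of these rows and cells is totally unimodular.*

**Proof.** Partition $G$ into two chains. The rows of the first chain, ordered by inclusion and placed under a new root, form a tree. Direct it away from the root. The second chain gives a tree with the same root, which we direct towards the root. For each cell, add an arc from its smallest row in the first tree to its smallest row in the second, using the root if a chain is empty.

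Flow conservation says that the arc joining a row to its parent carries the sum over that row. The row arcs form a spanning tree, and the incidence matrix is, up to sign, the associated network matrix. ∎

Next we ask what remains of the criterion of [2] in a single format. We write $C-i$ for $C\setminus\{i\}$.

**Definition 3.** The family $H$ is *cubic* in a given format if there are sets $I\subseteq C\subseteq N(s)$ and an index $i_0\in I$ such that $|I|\ge3$, $n_i=2$ for all $i\in I$, and
$$H=\{C-i\mid i\in I-i_0\}\cup H',$$
where every member of $H'$ contains $C-i_0$ and $H'\cup\{C\}$ is 2-embedded.

**Theorem 1.** *Let $w\in W(M)$. The matrix $Matr(w)$ is totally unimodular if and only if $H$ is 2-embedded or is cubic in the format of $w$.*

**Proof. Sufficiency.** By Lemma 1, only the cubic case needs proof. By Ghouila-Houri's theorem, it suffices to give signs $\pm1$ to the cells of an arbitrary set $X$ so that every row sum is $0$ or $\pm1$. Such a signing exists for the 2-embedded family $H''=H'\cup\{C,C-i_0\}$.

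Call a $C$-row even or odd according to the sum of its coordinates in $I$. For $i\in I$, every $(C-i)$-row consists of one even and one odd $C$-row. Within a $(C-i_0)$-row, their sums are neither both $1$ nor both $-1$. After reversing all signs in that row if necessary, the even sum is nonnegative and the odd sum is nonpositive. Each row of $H''$ lies in one $(C-i_0)$-row, so its sum is still $0$ or $\pm1$. The same now holds for all $(C-i)$-rows with $i\in I$.

**Necessity.** Suppose that the matrix is totally unimodular and that $H$ contains a triple $g_1,g_2,g_3$.

(1) *The shape of a triple.* Let $A_j$ be the set of indices that belong to $g_j$ and to neither of the other two sets. Let $A'_j$ be the set of indices that belong to the other two but not to $g_j$. For $j\ne k$ we have $A_j\cup A'_k=g_j\setminus g_k\ne\varnothing$.

In each of the three cyclic lists below, unmentioned coordinates are zero, and any two consecutive cells lie in a row containing no other listed cell. The lists have odd length, so each would give a minor equal to $\pm2$ (compare [2, Lemma 2]).

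- If all $A_j$ are nonempty, choose one index from each and take $100,\ 010,\ 001$.
- If $A_1,A_2\neq\varnothing=A_3$, then $A'_1,A'_2\ne\varnothing$. Choose indices from $A_1,A'_2,A'_1,A_2$, in this order, and take $0000,\ 0010,\ 0110,\ 0101,\ 1001$.
- If all $A'_j$ are nonempty, regard each as a single compound index. If the first has at least three values, take $000,\ 100,\ 110,\ 210,\ 211,\ 011,\ 001$.

The first two lists show that at most one $A_j$ is nonempty. Then all $A'_j$ are nonempty, and the third list shows that $A'_j=\{i_j\}$ with $n_{i_j}=2$. These conclusions hold for every triple in $H$. Number our triple so that $A_2=A_3=\varnothing$, and put $C=g_2\cup g_3$. Then
$$g_1\cap C=C-i_1,\qquad g_2=C-i_2,\qquad g_3=C-i_3.$$

(2) *Every $g\in H$ misses at most one index of $C$, and such an index has size two.* We use the following consequence of Cramer's rule. Suppose that some row equations $z(\rho)=0$ determine an array $z\in\{\pm1\}^Y$ on a set of cells $Y$ up to a scalar. Then $|z(\rho)|\le1$ for every row. Indeed, appending this row to $|Y|-1$ independent equations gives a minor equal to $\pm z(\rho)$.

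Consider the cube on the coordinates $i_1,i_2,i_3$, with all other coordinates zero. Each of its edges is cut out by a row. If $g$ misses all three indices, give the cells $000,100,010,001$ the signs $-,+,+,+$. If $g$ contains exactly one of them, say the third, give the path $000,001,101,111,110$ alternating signs. In both cases some $g$-row has sum $\pm2$, which is impossible.

Hence $g$ contains two of these indices, say $i_j$ and $i_k$, and $C\setminus g\subseteq g_j\cap g_k$. If $C\setminus g\neq\varnothing$, then $g,g_j,g_k$ is a triple. By (1), $C\setminus g$ is a single index of size two.

(3) *The shape of $H$.* Let $I$ be the set of indices of $C$ missed by some member of $H$, and put $H_i=\{g\in H\mid C\setminus g=\{i\}\}$. Members of different families $H_i$ are incomparable. We claim that at most one $H_i$ has a member not contained in $C$.

Suppose that $g\in H_i$ and $g'\in H_{i'}$ are two such members, with $i\ne i'$. If $g_1\not\subseteq C$, we may assume that $g=g_1$. Whether or not $g_1\subseteq C$, one of $g_1,g_2,g_3$ then equals $C-i''$ with $i''\notin\{i,i'\}$. Apply (1) to the triple $g,g',C-i''$. The set $(g\cap g')\setminus(C-i'')$ consists of $i''$ alone, so $g\setminus C$ and $g'\setminus C$ are disjoint. This triple therefore has two nonempty sets $A_j$, a contradiction.

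So there is $i_0\in I$ with $H_i=\{C-i\}$ for all $i\in I-i_0$. Fix one such $i$. Let $H'$ consist of the members of $H$ containing $C-i_0$. It remains to exclude a triple in $H'\cup\{C\}$.

If the triple contains $C$, its other members are incomparable sets in $H_{i_0}$. Together with $C-i$ they form a triple in $H$ with two nonempty sets $A_j$, contrary to (1). If the triple lies in $H'$, each of its three distinguished indices is missed by a member of $H'$. At least two of them therefore lie outside $C$. The set $C-i$ misses both, contrary to (2) applied to this triple. Thus $H$ is cubic. ∎

**Corollary 1.** *Suppose that $\sigma$ allows a format in which $H$ is not cubic. This holds, in particular, if at most two indices have fixed size two. Then $W(M,\sigma)$ is edge reducible to $W_{Graph}$ if and only if $M$ is 2-embedded.*

**Proof.** Sufficiency is proved in [1]. If $M$ is not 2-embedded, the constraint matrix $A$ in the stated format is not totally unimodular. By the Hoffman–Kruskal theorem, $\{x\ge0\mid Ax\le b\}$ has a fractional vertex for some integer $b$, and $b\ge0$ because $A\ge0$. Take $a=0$ and integer costs that make this vertex the unique optimum. This problem has no integer optimal solution. ∎

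For $U=N(s)$, this is the main theorem of [2]. We now pass to the wider concepts of reduction, for which the boundary is different. Call $g\cap U$ the *trace* of $g$.

**Definition 4.** A member $g$ of a family $G$ is *removable* if its trace is contained in every member of $G$. Starting from $H$, delete removable members one at a time for as long as possible. The remaining family $K$ is the *core*, and we put $R=H\setminus K$. The pair $(M,U)$ has

- *type I* if $K\cup\{h\}$ is 2-embedded for every $h\in H$;
- *type II* if $K$ is 2-embedded but $K\cup\{h\}$ is not for some $h\in H$;
- *type III* if $K$ is not 2-embedded.

A subfamily with no removable member never loses an element in this process. Hence $K$ is the largest such subfamily and does not depend on the order of deletion. The traces of the members of $R$ form a chain, and each of them is contained in every member of $K$.

**Lemma 2.** *Let $K\neq\varnothing$. There are two distinct inclusion-minimal members $p,q$ of $K$ such that, with*
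$$D=p\cap q,\qquad L=U\setminus D,$$
*every member of $K$ meets $L$. If $K$ is 2-embedded, it is a union of two chains with least elements $p$ and $q$. In that case, for $h\in R$, the family $K\cup\{h\}$ is 2-embedded if and only if $h\subseteq p$ or $h\subseteq q$.*

**Proof.** Since $K$ has no removable member, it has two distinct minimal traces. For each of them, choose an inclusion-minimal member with that trace. The chosen sets $p,q$ are minimal in $K$. A trace contained in $p\cap q$ would equal both minimal traces, so every member of $K$ meets $L$. In particular, there are long indices
$$u\in p\setminus q,\qquad v\in q\setminus p.\tag{4}$$

If $K$ is a union of two chains, then $p$ and $q$ lie in different chains and are their least elements. A subset of $p$ or $q$ can be added to the corresponding chain. Finally, a set $h\in R$ has its trace in $D$, so it contains neither $u$ nor $v$. If it is contained in neither $p$ nor $q$, then $h,p,q$ is a triple. ∎

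We keep the notation $p,q,D,L,u,v$ for the rest of the section.

For types I and II, we represent the problem as a tree with networks at its leaves. Let $T$ be the set of long indices that belong to every member of $K$, so that $T=U$ if $K=\varnothing$. Order $T$ so that the trace of each member of $R$ is an initial segment. The $T'$-rows, for all initial segments $T'$, form a tree under inclusion with root $E$ and at most $s+1$ levels. We call its nodes *principal* and its leaves, the $T$-rows, *blocks*. Inserting unions of siblings as further nodes, we make the tree binary. It has $O(n)$ nodes.

Every row of $K$ lies in a block. For $h\in R$, an $h$-row consists of those cells of one $(h\cap U)$-row $\nu$ that have prescribed values on $h\cap B$. We say that it is *attached* to the principal node $\nu$. With $d=\prod_{l\in B}n_l$, at most $r=|H|d$ rows are attached to any node.

Put
$$Q=\begin{cases}\{p\cap(B\cup T),\ q\cap(B\cup T)\}&\text{for type I with }K\ne\varnothing,\\ \{B\cup T\}&\text{otherwise.}\end{cases}$$
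By Lemma 2, each member of $R$ is contained in a member of $Q$. For an array $z$ and a node $\nu$, define the *state* $y^\nu(z)$ as follows. For each $g\in Q$ and each choice of values on $g\cap B$, it records the sum of $z$ over the cells of $\nu$ with these values. States have $m\le2d$ coordinates and the following properties.

- The state of an internal node is the sum of the states of its children.
- The sum over a row attached to $\nu$ is a sum of some coordinates of $y^\nu(z)$.
- The state of a block lists the sums over the rows of $Q$ in that block.

For a block $\tau$, let $\Gamma_\tau$ be the network of Lemma 1 for the family $K\cup Q$ in type I, and for $K$ in type II. Both families are nonempty and 2-embedded, by Lemma 2 when $K\neq\varnothing$. In type I, the coordinates of $y^\tau$ are thus flows on arcs of $\Gamma_\tau$.

An *atom* is an array supported in one block $\tau$ whose circulation in $\Gamma_\tau$ takes only the values $0,\pm1$. All states of an atom have entries of absolute value at most $\Delta$, where $\Delta=1$ in type I and $\Delta=n$ in type II.

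A decomposition $z=\sum_i z_i$ is *conformal on* a set $\rho$ if every nonzero $z_i(\rho)$ has the same sign as $z(\rho)$. Merging summands preserves this property. The next lemma adapts the Steinitz argument of [8], with cycles of large networks in place of single columns.

**Lemma 3.** *For types I and II there is an integer $\lambda$, bounded by a polynomial in $\Delta$, with the following property. Every $z\in\mathbb Z^E$ has a decomposition, conformal on all cells and all rows of $H$, in which each summand is a sum of at most $\lambda$ atoms. In type I, $\lambda$ is a constant.*

**Proof.** In each $\Gamma_\tau$, decompose the circulation of $z$ into unit cycles that agree with it in sign. This writes $z$ as a sum of atoms, conformal on the cells and on the rows of $K$.

Process the principal nodes from the leaves upwards. When we reach $\nu$, each summand is supported inside $\nu$ or outside it. Suppose that those inside consist of at most $\lambda_0$ atoms each. To each of them assign the vector of its sums on the rows attached to $\nu$. These vectors have at most $r$ entries, bounded in absolute value by $\beta=m\lambda_0\Delta$. For each attached row $\rho$, append $|z(\rho)|$ copies of the corresponding unit vector, with sign opposite to that of $z(\rho)$. The resulting collection has sum zero. Partition it into minimal nonempty zero-sum subcollections.

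By the Steinitz lemma [20], vectors in $\mathbb R^r$ with zero sum and maximum norm at most $\beta$ can be ordered so that all partial sums have norm at most $r\beta$. In a minimal subcollection the nonempty partial sums are distinct, so it has at most $(2r\beta+1)^r$ elements.

Merge the summands belonging to each subcollection. The vector of a merged summand is the negative of a sum of appended vectors. Hence the new decomposition is also conformal on the rows attached to $\nu$. Its summands inside $\nu$ consist of at most $\lambda_0(2rm\lambda_0\Delta+1)^r$ atoms. Iterating this bound over at most $s+1$ levels, starting from $\lambda_0=1$, gives $\lambda$. ∎

The algorithm below follows the augmentation method of [6, 8], with flow or matching problems at the leaves. For integer programs that are totally unimodular apart from a bounded number of constraints, see also [21]. Here the number of constraints outside the networks may grow with $n$.

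**Theorem 2.** *For type I, the class $W_Z(M,\sigma)$ is iteratively reducible to $W_{Graph}$ and is linearly representable. For type II, it is solvable in polynomial time with an oracle for WEM.*

**Proof.** Let $S$ be the set of integer arrays whose flows in all networks $\Gamma_\tau$ are at most $\lambda$ in absolute value and whose states all lie in $[-\lambda\Delta,\lambda\Delta]^m$. It contains zero and all summands of Lemma 3. Given a feasible integer array $x$ and a positive integer $\mu$, one round will solve
$$\min\{c\cdot z\mid z\in S,\ x+\mu z\text{ satisfies (1), (2)}\}.\tag{5}$$

(1) *The number of rounds.* Let $x^*$ be an integer optimum, and suppose that $\gamma=c\cdot(x-x^*)>0$. Decompose $x^*-x$ into nonzero summands $z_i$ by Lemma 3. By Carathéodory's theorem for cones, we also have $x^*-x=\sum\alpha_iz_i$ with real $\alpha_i>0$ and at most $n$ of these summands. Both decompositions are conformal. So for $0\le\alpha\le\max(1,\alpha_i)$, every entry and every row sum of $x+\alpha z_i$ lies between those of $x$ and $x^*$. This array is therefore feasible, and $\alpha_i\le b_{\max}$.

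For some $i$ we have $-\alpha_i\,c\cdot z_i\ge\gamma/n$. The largest power of two $\mu\le\max(1,\alpha_i)$ then gives an improvement of at least $\gamma/(2n)$. We solve (5) for all $\mu=1,2,4,\dots\le b_{\max}$, make the step with the smallest $\mu\,c\cdot z$, and repeat until there is no improvement. Since $\gamma$ is an integer that is initially at most $nb_{\max}\|c\|_\infty$, we reach an optimum in $O(n\Lambda^2)$ rounds.

To find a feasible array, replace all lower bounds by zero and start from $x=0$. Restore the lower bounds one at a time. Before restoring $a_\rho$, maximize $x(\rho)$ under the current constraints by the method just described. If the maximum is below $a_\rho$, then $w_Z$ is infeasible. Otherwise the maximizer is the next starting point. There are $O(n)$ rows, so $O(n^2\Lambda^2)$ rounds suffice in all.

(2) *One round.* For a node $\nu$ and an integer vector $y\in[-\lambda\Delta,\lambda\Delta]^m$, let $F_\nu(y)$ be the least cost of an integer array on $\nu$ that has state $y$ and satisfies the conditions of (5) belonging to the subtree of $\nu$. Whether the rows attached to $\nu$ satisfy their constraints depends only on $y$. If they do not, $F_\nu(y)=+\infty$. Otherwise, at a node with children $\nu',\nu''$,
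$$F_\nu(y)=\min_{y'+y''=y}\bigl(F_{\nu'}(y')+F_{\nu''}(y'')\bigr).$$
The value of (5) is $\min_yF_E(y)$, and a solution is found by backtracking.

At a block $\tau$, we need a cheapest integer circulation in $\Gamma_\tau$ with $y^\tau(z)=y$. The remaining conditions confine the flow on each arc to an integer interval that contains $0$ and lies in $[-\lambda,\lambda]$. Negative flows are represented by opposite arcs.

In type I, the equation $y^\tau(z)=y$ only fixes the flows on certain arcs, so this is a problem from $W_{Graph}$. Each node has a constant number of states, and the networks have $O(n)$ arcs in total. This proves iterative reducibility.

(3) *The block problem in type II.* Now there are polynomially many states. Replace each arc by the appropriate numbers of forward and backward arcs of unit capacity. Their total number $k$ is polynomial in $n$. The condition $y^\tau(z)=y$ consists of $m$ equations in the unit flows with coefficients $0,\pm1$, and we may assume $\|y\|_\infty\le k$.

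Multiply equation $i$ by $(2k+1)^{i-1}$ and add the results. Each equation is violated by at most $2k$, so the sum is equivalent to the system. Thus each unit arc has a cost and a polynomially bounded integer *label*, and we seek a cheapest $0/1$ circulation with a prescribed total label.

The passage to matchings is standard. For each unit arc $t$, create a left vertex $t^-$ and a right vertex $t^+$, joined by an edge of weight and label zero. If an arc $t'$ begins where $t$ ends, join $t^-$ to $(t')^+$ by an edge with the cost and label of $t$. A perfect matching defines a permutation of the arcs, whose non-fixed elements form a circulation with the same cost and label. Every $0/1$ circulation arises in this way.

Make all labels positive by adding a common number, and adjust the target accordingly. Replace each edge of label $\omega$ by a path of $2\omega-1$ edges, color its odd-numbered edges red, and put the weight on its first edge. This is an equivalent instance of WEM of polynomial size.

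(4) *Linear representability in type I.* We convert the recursion over the tree into a linear system in the usual way. Call $y\in\{0,\dots,nb_{\max}\}^m$ *admissible* at $\nu$ if it satisfies (1) for the rows attached to $\nu$. For a block $\tau$, let $P_{\tau,y}$ be the set of nonnegative arrays on $\tau$ that have state $y$ and satisfy (1) for the rows of $K$. By Lemma 1, it is an integral polytope, possibly empty.

Introduce nonnegative variables $\pi_{\nu,y}$ for the admissible states. At each internal node introduce nonnegative variables $\pi_{\nu,y',y''}$, where $y'$, $y''$ and $y'+y''$ are admissible at $\nu'$, $\nu''$ and $\nu$. Impose
$$\sum_y\pi_{E,y}=1,\qquad \pi_{\nu,y}=\sum_{y'+y''=y}\pi_{\nu,y',y''},$$
$$\pi_{\nu',y'}=\sum_{y''}\pi_{\nu,y',y''},\qquad \pi_{\nu'',y''}=\sum_{y'}\pi_{\nu,y',y''}.$$
On each block put $x=\sum_yx^{\tau,y}$, where $x^{\tau,y}$ satisfies the system defining $P_{\tau,y}$ with its right-hand sides multiplied by $\pi_{\tau,y}$. This forces $x^{\tau,y}=0$ when $\pi_{\tau,y}=0$. The whole system has size polynomial in $n$ and $b_{\max}$, and every feasible integer array extends to a solution.

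Conversely, take a solution. Choose a random state at the root with probabilities $\pi_{E,y}$. Going down the tree, split the state $y$ of $\nu$ into $y'+y''$ with probability $\pi_{\nu,y',y''}/\pi_{\nu,y}$. Each block $\tau$ receives the state $y$ with probability $\pi_{\tau,y}$. In that event, choose a random integer point of $P_{\tau,y}$ with mean $x^{\tau,y}/\pi_{\tau,y}$. The result is always a feasible integer array, and its mean is $x$. Hence the system projects onto $P_Z(w)$. ∎

We turn to the lower bounds. Both constructions use only the values 0 and 1 of the short indices, so they work for every size profile. Each specifies a set $X$ of cells and bounds for certain rows. All unspecified lower bounds are $0$, and all unspecified upper bounds are $|X|$. The feasible integer arrays supported on $X$ span a face of $P_Z(w)$, which we call the *face of $X$*.

**Lemma 4.** *For type II, WEM reduces in polynomial time to $W_Z(M,\sigma)$. The resulting problem has $b_{\max}\le n$, and a face of its integer hull projects onto the convex hull of the perfect matchings with exactly $k$ red edges.*

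**Proof.** By Lemma 2, some $h\in R$ is contained in neither $p$ nor $q$, and $u,v\notin h$.

Let the graph have $k_0\ge k$ red edges. We may assume that the weights are nonnegative. Replace each red edge by a path of three edges, with the weight on the first. We may assume that the new graph is simple, as it is in (E1). The required matchings correspond to its perfect matchings with exactly $k_0-k$ middle edges. Give the new vertices color 0 and the old vertices color 1, and number all vertices.

To a left vertex assign the $p$-row that has the number of the vertex in coordinate $u$, zeros on $D$, and the color of the vertex in the other coordinates of $p$. To a right vertex assign a $q$-row in the same way, using $v$. To an edge assign the cell that lies in the rows of both its ends and whose coordinates outside $p\cup q$ are all 0 for a middle edge and all 1 otherwise. Let $X$ be the set of these cells.

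Let $\rho_0$ be the $h$-row with all values zero. The cell of a middle edge vanishes outside $\{u,v\}$, so it lies in $\rho_0$. Any other edge has an end of color 1, say the right one. Its cell equals 1 in every coordinate outside $p\cup\{v\}$. Since $h\not\subseteq p$ and $v\notin h$, this cell is not in $\rho_0$.

Prescribe the sum 1 for every vertex row and the sum $k_0-k$ for $\rho_0$. The feasible integer arrays supported on $X$ are exactly the required matchings. Give the cells of $X$ their edge weights, and give all other cells a cost exceeding the sum of these weights. If a required matching exists, every optimal array is supported on $X$ and gives a lightest one. ∎

In the next lemma, a small group of cells forces two units of flow to be switched together, much as homologous arcs do in [22]. The task is to realize such a switch for every core of type III with only two values of each short index.

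**Lemma 5.** *For type III, let $\Phi$ be a formula in conjunctive normal form with at least two literals in each clause. One can construct in polynomial time a problem $w\in W(M,\sigma)$ with $b_{\max}\le n$ and a set $X$ whose face projects onto the convex hull of the satisfying assignments of $\Phi$.*

**Proof.** We first apply the copying device of [23]. Replace the occurrences of each variable by distinct copies. If there are at least two copies, force them to be equal by a cycle of implications. The clauses now form two groups, the original clauses $\Phi_0$ and the implications $\Phi_1$. Each literal occurs at most once in each group.

(1) *A subfamily $G$ of the core.* We distinguish three cases.

- **(a)** Some $g\in K$ is incomparable with both $p$ and $q$. Put $G=\{g\}$.

Otherwise every member of $K$ contains $p$ or $q$, and hence contains $D$. Choose a triple in $K$. It cannot include both $p$ and $q$.

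- **(b)** The triple includes one of them, say $p$. Let $G$ consist of its other two members. Both contain $q$.
- **(c)** The triple includes neither. Let $G$ be the triple.

In every case the members of $G$ are pairwise incomparable, differ from $N(s)$, and meet $L$. None of them is contained in $p$ or $q$, because $p$ and $q$ are minimal.

(2) *Stars.* Coordinates in $L$ will hold *names*, which are distinct nonnegative integers. All other coordinates will be 0 or 1. Each Boolean variable $\xi$ receives two names.

The *center* of $\xi$ is the cell with the first name in all coordinates of $L$ and zeros elsewhere. For $g\in G$, the *$g$-leaf* of $\xi$ agrees with the center on $g$, has the second name on $L\setminus g$, and equals 1 in the remaining coordinates. The center and the leaves form the *star* of $\xi$. The center and the $g$-leaf lie in a common $g'$-row exactly when $g'\subseteq g$.

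For each $g\in G$, prescribe the sum 1 for the $g$-row through the center. We check in step (5) that the center and the $g$-leaf are the only cells of $X$ in this row. Consequently all leaves carry the same value, which we identify with $\xi\in\{0,1\}$, and the center carries $1-\xi$.

(3) *Ports.* A *port* of $\xi$ is a $p$-row or $q$-row that meets its star. Put $\epsilon=1$ if the port contains the center and $\epsilon=0$ otherwise. Its *slope* $\delta$ is the number of leaves in it minus $\epsilon$. The star contributes $\epsilon+\delta\xi$ to the sum over the port.

We say that a port *offers* $|\delta|$ copies of a literal. The literal is $\xi$ for a $q$-row with $\delta>0$ or a $p$-row with $\delta<0$, and it is $\neg\xi$ in the other two cases. The *layer* of a $p$-row or $q$-row is its tuple of values on $D$.

In case (a), the two ports through the center have slope $-1$ and lie in layer $0$. The two ports through the leaf have slope $1$ and lie in a layer $\theta$ that does not depend on $\xi$. Each of these pairs offers both $\xi$ and $\neg\xi$.

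In cases (b) and (c), all ports lie in layer $0$, and we put $\theta=0$. In case (b), the $p$-row through the center has slope $-1$, the other $p$-ports have total slope $2$, and the only $q$-port has slope $1$. In case (c), the slopes of the $p$-ports sum to $2$, as do those of the $q$-ports. In both cases each literal is offered at least twice.

Thus every literal has two distinct offered copies, one in layer $0$ and one in layer $\theta$. Assign the first to its occurrence in $\Phi_0$ and the second to its occurrence in $\Phi_1$, where these occurrences exist.

(4) *Paths.* A *fresh* $p$-row or $q$-row in a given layer has a new name in its coordinates from $L$ and the value 1 in its other coordinates outside $D$. To each clause assign a fresh $q$-row with lower bound 1, in layer $0$ for $\Phi_0$ and in layer $\theta$ for $\Phi_1$.

For every offered copy, form a path that alternates between $p$-rows and $q$-rows in the layer of its port. The path starts at the port. It passes through two fresh intermediate rows if the port is a $p$-row, and through one if it is a $q$-row. It ends at the row of the assigned clause or, for an unassigned copy, at one more fresh $q$-row.

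Two consecutive rows agree on $D=p\cap q$, so they intersect. Choose in their intersection the cell whose coordinates outside $p\cup q$ equal a reserved name on $L$ and 1 off $L$. Call this cell a *link*. Let $X$ consist of all stars and links.

Prescribe the sum 1 for every intermediate row and the sum $\epsilon+\max(\delta,0)$ for every port. Every link lies in an intermediate row, so it carries 0 or 1. The $|\delta|$ links in a port have total value $\delta(1-\xi)$ if $\delta>0$ and $|\delta|\xi$ if $\delta<0$. Hence each of them carries $1-\xi$ in the first case and $\xi$ in the second.

Values alternate along a path, which has three links from a $p$-port and two from a $q$-port. The last link therefore carries the value of the offered literal. The bound on a clause row holds exactly when the clause is satisfied.

(5) *There are no unintended incidences.* Fresh rows differ from each other and from all ports in the name held by coordinate $u$ or $v$. The same is true of ports of different variables. Every cell lies in exactly one $p$-row and one $q$-row. So the links are distinct, and the rows used above contain only the stated cells of $X$.

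It remains to examine the $g$-row through a center, for $g\in G$. It contains no other leaf of the same star, since the members of $G$ are incomparable. It contains no cell of another star, since $g$ meets $L$. Finally, every link lies in a fresh row, say a $q$-row. The link then differs from every center in every coordinate outside $p$. Since $g\not\subseteq p$, it is not in the $g$-row. The case of a fresh $p$-row is symmetric.

Thus the feasible integer arrays supported on $X$ correspond bijectively to the satisfying assignments, which are read off from the leaves. The number of names is linear in the length of $\Phi$ and $s$ is fixed, so $w$ has polynomial size. ∎

We can now state the main result.

**Theorem 3.** *Let $M\subseteq2^{N(s)}$ be nonempty, and let $\sigma$ be any size profile with set of long indices $U$.*

1. *If $(M,U)$ has type I, then $W_Z(M,\sigma)$ is iteratively reducible to $W_{Graph}$, and hence is polynomially solvable.*
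2. *If $(M,U)$ has type II, then $W_Z(M,\sigma)$ and WEM are equivalent under polynomial-time Turing reductions.*
3. *If $(M,U)$ has type III, then $W_Z(M,\sigma)$ is strongly NP-hard, even with costs 0 and 1.*

*Moreover, $W_Z(M,\sigma)$ is linearly representable if and only if $(M,U)$ has type I. For types II and III there are $\varepsilon>0$ and problems with arbitrarily large $n$ such that $b_{\max}\le n$ and $\operatorname{xc}(P_Z(w))\ge2^{n^\varepsilon}$.*

**Proof.** Theorem 2 gives statement 1 and linear representability for type I. Together with Lemma 4, it gives statement 2. For statement 3, apply Lemma 5 to a 3-CNF formula, with cost 0 on $X$ and cost 1 elsewhere. An integer solution of cost zero exists exactly when the formula is satisfiable.

For the lower bound in type II, apply Lemma 4 to the graphs in (E1). In type III, apply Lemma 5 to the clauses
$$\neg\xi_{ij}\vee\xi_i,\qquad\neg\xi_{ij}\vee\xi_j,\qquad\neg\xi_i\vee\neg\xi_j\vee\xi_{ij}\qquad(1\le i<j\le t).$$
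They say that $\xi_{ij}=\xi_i\xi_j$, so the convex hull of their satisfying assignments is affinely isomorphic to the polytope in (E2). In both cases $n$ is polynomial in $t$, and $\operatorname{xc}(P_Z(w))\ge2^{\Omega(t)}$. ∎

**Corollary 2.** *Let all indices be long. If $M$ is not 2-embedded, then $W_Z(M)$ is strongly NP-hard and is not linearly representable. Unless $P=NP$, it has no polynomial-time reduction of any kind to min-cost flow.*

**Proof.** For $U=N(s)$, a removable set is the least member of the current family, so it belongs to no triple. Every triple of $H$ therefore survives in $K$, and the type is III. ∎

The table gives some examples, with $134$ standing for $\{1,3,4\}$.

| $H$ | $U$ | Core | Type |
|---|---|---|---|
| any family | at most one index | empty | I |
| any 2-embedded family | any set | a subfamily of $H$ | I |
| $12345,\ 1345,\ 2,\ 34,\ 35,\ 45$ | $12$ | $12345,\ 1345,\ 2$ | I |
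| $1,\ 2,\ 3$ | $12$ | $1,\ 2$ | II |
| $13,\ 24,\ 34$ | $12$ | $13,\ 24$ | II |
| $12,\ 13,\ 23$ | $12$ | $H$ | III |
| $1,\ 2,\ 123,\ 124,\ 125$ | $12$ | $H$ | III |

The third family has two long indices and, by Theorem 1, is not totally unimodular in any format. It has no edge reduction, yet its integer problem is solved by flow computations.

**Remark.** Suppose that the costs are written in unary, while the bounds remain in binary. In step (3) of the proof of Theorem 2 one can then enumerate the possible costs and treat the cost as one more equation. Only unweighted exact matching is needed, so by [15] such problems of type II are solvable in randomized polynomial time.

## 5. CONCLUSION

We have extended the 2-embeddedness criterion to integer multiindex problems in which any set of indices has fixed size. The core determines which of three types a class has: reducible to a sequence of min-cost flow problems, equivalent to minimum-weight exact bipartite matching, or strongly NP-hard. Linear formulations of the integer hull of size polynomial in $n$ and $b_{\max}$ exist for the first type only. For the edge reductions of [2], the original criterion remains necessary in every format in which the family is not cubic.

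Several questions remain. For cubic families that are not 2-embedded, we have proved total unimodularity but have not decided edge reducibility. Polynomial solvability of type II with binary costs is equivalent to that of WEM, which we have not settled. For type I, it would be useful to reduce the constants in Lemma 3 and to find formulations whose size does not depend on $b_{\max}$.
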